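# Global Metric Regularity of Generalized Equations on Symmetric Spaces Is Limited by the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton methods for generalized equations on Riemannian manifolds are analyzed under two local hypotheses: metric regularity and Lipschitz continuity of the differential. We determine when both can hold globally for a cone inclusion $f(p)\in K$ on a symmetric Hadamard manifold. A suitable $f$ exists if and only if the codimension of $K$, increased by one when $K$ is not a subspace, is at most the rank of the manifold. The same criterion holds for continuously differentiable Lipschitz maps. Thus the cone of $n\times n$ positive definite matrices carries at most $n$ such equations, and a hyperbolic space of any dimension carries only one. Beyond the rank, the condition number on a ball must tend to infinity with the radius. An example shows that the restriction fails for nonsmooth Lipschitz maps.

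## 1 Introduction

Let $\mathcal M$ be a complete Riemannian manifold, $f\colon\mathcal M\to\mathbb R^m$ a continuously differentiable map, and $K\subset\mathbb R^m$ a closed convex cone. We consider the generalized equation

$$p\in\mathcal M,\qquad f(p)-K\ni x, \tag{1}$$

with parameter $x\in\mathbb R^m$. This model includes systems of equations, inequalities and semidefinite constraints.

Louzeiro, Silva, Yuan and Zhang [16] study an inexact Newton method for a class of problems containing (1). Their quadratic convergence theorem assumes metric regularity at a solution and Lipschitz continuity of $\mathcal Df$ nearby. They illustrate regularity with four examples on the cone $\mathcal P_+(n)$ of symmetric positive definite (SPD) matrices. The first, $p\mapsto\ln\operatorname{tr}p$, is regular with a single constant for all points and all right-hand sides. All four examples are scalar, although $\mathcal P_+(n)$ has dimension $n(n+1)/2$. This suggests a question: *how many equations can satisfy the two hypotheses on the whole manifold?*

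The question matters because these are the standard hypotheses for global convergence. Suppose that $f$ is globally metrically regular with constant $\sigma$ and that $\mathcal Df$ is $L$-Lipschitz. Then the least-norm Newton direction $v$ at $p$ satisfies

$$\|f(\exp_p tv)\|\le(1-t)\|f(p)\|+\tfrac12L\sigma^2t^2\|f(p)\|^2,\qquad t\in[0,1].$$

From this estimate, Polyak and Tremba [17] obtain convergence of a damped Newton method from every starting point in Euclidean space. There, linear maps satisfy the hypotheses for any number of equations up to the dimension.

We prove that on a symmetric Hadamard manifold the largest possible number is the *rank*, and we give the corresponding criterion for every cone $K$ (Theorem 3). The answer is the same if $f$, instead of $\mathcal Df$, is assumed Lipschitz. The obstruction is quantitative: if $m$ exceeds the rank $r$, the condition number of $f$ on a ball of radius $R\ge2$ is at least $c(\ln R)^{1/(2r+3)}$ (Theorem 1). On Hadamard manifolds of curvature at most $-1$, symmetric or not, it is at least $cR/\ln R$ for $m\ge2$ (Theorem 2).

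For $m=\dim\mathcal M$, the obstruction for Lipschitz maps is classical. Hadamard's global inverse theorem would make $f$ a bi-Lipschitz diffeomorphism, which exponential volume growth forbids. We know of no earlier result for $r<m<\dim\mathcal M$ that allows an arbitrary finite condition number. The closest results in optimization are those of Hamilton and Moitra [10] and Criscitiello and Boumal [3] on strongly convex functions, and of Criscitiello, Nieuwboer and Walter [5] on barriers. Convexity passes to totally geodesic submanifolds, so such obstructions can be detected on a hyperbolic plane. Surjectivity of a differential does not pass to submanifolds.

Lipschitz maps that are globally metrically regular are also known as Lipschitz quotient maps [1]. Metric trees admit such maps onto every Euclidean space [11], so tree-like geometry at large scales cannot by itself explain the obstruction. Indeed, we exhibit a nonsmooth Lipschitz quotient map $\mathcal P_+(n)\to\mathbb R^{2n-1}$.

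Smoothness allows paths in $\mathbb R^m$ to be lifted continuously to $\mathcal M$. We use a Borsuk–Ulam theorem to choose a recursively branching family of paths whose lifts all close up. The equivariant scheme is adapted from Gromov's proof of the waist inequality [9, 13]. At some scale many of the lifted paths are nearly straight, by an argument familiar from diamond graphs and coarse differentiation [8, 14, 15]. They then lie near one maximal flat, which has too few dimensions to hold them.

Section 2 fixes notation. Section 3 treats global metric regularity and gives examples on the SPD cone. Section 4 contains the main theorems, Section 5 their applications, and Section 6 the conclusions. Three supporting lemmas are proved in the Appendix.

## 2 Preliminary

The geometric facts recalled here can be found in [2, 7]. A *Hadamard manifold* is a complete, simply connected Riemannian manifold of nonpositive sectional curvature. We write $N$ for its dimension, $d$ for its distance, $\mathcal B_R(o)$ and $\mathcal B_R[o]$ for open and closed balls, and $P_{pq}$ for parallel transport along the geodesic from $p$ to $q$. Each $\exp_o$ is a diffeomorphism, balls are convex, and projections onto closed convex sets are nonexpansive. If $\gamma\colon[0,1]\to\mathcal M$ is the geodesic from $p$ to $q$, then

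$$d^2(z,\gamma(t))\le t(1-t)\left(\frac{d^2(p,z)}{t}+\frac{d^2(z,q)}{1-t}-d^2(p,q)\right),\qquad z\in\mathcal M,\quad 0<t<1. \tag{2}$$

A symmetric Hadamard manifold splits as $\mathcal M=\mathbb R^{r_0}\times\mathcal M'$, where $\mathcal M'$ is a point or a symmetric space of noncompact type. In the latter case $\mathcal M'$ has negative Ricci curvature. A *flat* is a complete totally geodesic Euclidean submanifold. All maximal flats have the same dimension $r$, the *rank* of $\mathcal M$.

The Iwasawa decomposition identifies $\mathcal M$ with a solvable Lie group carrying a left-invariant metric. It also provides a homomorphism

$$\Pi\colon\mathcal M\to\mathbb R^r \tag{3}$$

that is a Riemannian submersion. The covariant derivative of $\mathcal D\Pi$ is left-invariant, hence bounded.

For a linear map $A$ with values in $\mathbb R^m$, put $\operatorname{sur}A=\min_{\|y\|=1}\|A^*y\|$.

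**Definition 1.** Let $f$ be of class $C^1$ on an open subset $U$ of a Hadamard manifold, with values in $\mathbb R^m$. Its *condition number* on $U$ is

$$\operatorname{cond}(f;U)=\frac{\sup_{p\in U}\|\mathcal Df(p)\|}{\inf_{p\in U}\operatorname{sur}\mathcal Df(p)}\in[1,\infty],$$

with value $\infty$ if the denominator vanishes. The differential is *$L$-Lipschitz* if $\|\mathcal Df(q)P_{pq}-\mathcal Df(p)\|\le L\,d(p,q)$ for all $p,q\in U$.

Discarding components of $f$ does not increase its condition number. We shall use the following form of the Borsuk–Ulam theorem.

**Lemma 1** ([13, Theorem 2.1]). *Let a finite group $\Gamma$ act smoothly and freely on a closed connected manifold $X$, and by linear isometries on a Euclidean space $V$ with $\dim V=\dim X$. Suppose that some smooth equivariant map $X\to V$ has $0$ as a regular value and vanishes on exactly one orbit. Then every continuous equivariant map $X\to V$ has a zero.*

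## 3 Global Metric Regularity on Riemannian Manifolds

We write $d_e$ for the Euclidean distance from a point to a set.

**Definition 2.** A mapping $\Phi\colon\mathcal M\rightrightarrows\mathbb R^m$ with closed graph is *globally metrically regular* with constant $\sigma>0$ if

$$d(p,\Phi^{-1}(x))\le\sigma\,d_e(x,\Phi(p))\qquad\text{for all }(p,x)\in\mathcal M\times\mathbb R^m.$$

For $\Phi=f-K$, this is an error bound for (1) that is uniform in the right-hand side. The cone will enter only through the integer

$$\nu(K)=\begin{cases}\dim K^\perp,&\text{if $K$ is a linear subspace},\\ \dim K^\perp+1,&\text{otherwise}.\end{cases}$$

The first part of the next proposition rests on the usual dual test for regularity; see [6].

**Proposition 1.** *Let $\mathcal M$ be a symmetric Hadamard manifold of rank $r$.*

1. *Suppose that $f$ is $C^1$, that $f-K$ is globally metrically regular with constant $\sigma$, and that $\nu(K)\ge1$. Then there is a subspace $Y\subset\mathbb R^m$ of dimension $\nu(K)$ such that the orthogonal projection $f_Y$ of $f$ onto $Y$ satisfies $\operatorname{sur}\mathcal Df_Y\ge1/\sigma$ everywhere.*
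2. *If $\nu(K)\le r$, there is a smooth $f$ such that $f$ and $\mathcal Df$ are Lipschitz and $f-K$ is globally metrically regular.*

*Proof.* Let $y$ be a unit vector in the polar cone $K^\circ$, and put $x=f(p)-ty$ with $t>0$. Regularity gives a point $q$ with $d(p,q)\le\sigma t$ and $f(q)-x\in K$. Hence

$$t\le\langle y,f(p)-f(q)\rangle\le\sigma t\,\|\mathcal Df(p)^*y\|+o(t).$$

It follows that $\|\mathcal Df(p)^*y\|\ge\|y\|/\sigma$ for all $y\in K^\circ\cup(-K^\circ)$. If $K$ is a subspace, take $Y=K^\perp$. Otherwise the bipolar theorem gives $y_0\in K^\circ\setminus K^\perp$, and $Y=K^\perp+\mathbb Ry_0$ is contained in $K^\circ\cup(-K^\circ)$. This proves the first assertion.

For the second, choose $z\in K$ such that $K$ contains the closed unit ball of $\operatorname{span}K$ centered at $z$. Take $z=0$ if $K$ is a subspace. Then $Z=K^\perp+\mathbb Rz$ has dimension $\nu(K)$. Let $f$ be $\Pi$ followed by a linear Riemannian submersion $\mathbb R^r\to Z$.

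Given $(p,x)$, choose $u$ with $f(p)-x+u\in K$ and $\|u\|=d_e(x,f(p)-K)$. Write $u=u_1+u_2$ with $u_1\in K^\perp$ and $u_2\in\operatorname{span}K$, and set $u'=u_1+\|u_2\|z\in Z$. Then $u'-u\in K$. Lifting a segment horizontally gives a point $q$ with $f(q)=f(p)+u'$ and $d(p,q)\le\|u'\|\le(1+\|z\|)\|u\|$. This point satisfies $f(q)-x\in K+K=K$. ∎

### 3.1 Examples in the SPD Cone

Equip $\mathcal P_+(n)$ with the affine invariant metric $\langle v,v'\rangle_p=\operatorname{tr}(vp^{-1}v'p^{-1})$. It is a symmetric Hadamard manifold of rank $n$. Write $p=u\operatorname{diag}(\delta_1,\dots,\delta_n)u^t$ with $u$ unit lower triangular. Along a curve, put $\omega=u^{-1}\dot u$. Invariance under congruence gives

$$\|\dot p\|_p^2=\sum_i(\dot\delta_i/\delta_i)^2+2\sum_{i>j}\omega_{ij}^2\,\delta_j/\delta_i. \tag{4}$$

**Example 1.** The map (3) is $\Pi(p)=(\ln\delta_1,\dots,\ln\delta_n)$. It provides $n$ equations that are globally metrically regular with constant $1$.

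Without differentiability, more equations are possible.

**Example 2.** Let $\mathbb H^2$ be the upper half-plane with metric $(dx^2+dy^2)/y^2$. Define $\Xi\colon\mathcal P_+(n)\to\mathbb R\times(\mathbb H^2)^{n-1}$ by

$$\Xi(p)=\Big(\ln\delta_1,\ \big(u_{i+1,i},\sqrt{\delta_{i+1}/\delta_i}\,\big)_{1\le i<n}\Big).$$

Since $\omega_{i+1,i}=\dot u_{i+1,i}$, formula (4) shows that $\mathcal D\Xi$ is a constant surjective matrix in suitable orthonormal frames. Thus $\Xi$ is Lipschitz, and horizontal lifting increases lengths by at most a fixed factor.

A closed hyperbolic surface of genus two is a double cover of a flat torus, branched at two points. Choose the covering to be a local diffeomorphism away from these points, and to have the form $(\varrho,\vartheta)\mapsto(\varrho,2\vartheta)$ in polar coordinates near them. Its lift $\beta\colon\mathbb H^2\to\mathbb R^2$ is Lipschitz. By compactness, there are $c,\epsilon>0$ such that $\beta(\mathcal B_t[z])$ contains the closed ball of radius $ct$ about $\beta(z)$, for all $z$ and all $t\le\epsilon$. Subdividing segments in $\mathbb R^2$ shows that $\beta$ is globally metrically regular.

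Composing $\Xi$ with $\beta$ in each hyperbolic factor gives a Lipschitz, globally metrically regular map $\mathcal P_+(n)\to\mathbb R^{2n-1}$.

## 4 The Rank Obstruction

In the two quantitative theorems below, differentiability is used only through the following lemma.

**Lemma 2.** *Let $\mathcal M$ be a Hadamard manifold, and let $f\colon\mathcal B_R(o)\to\mathbb R^m$ be $C^1$ with condition number $\kappa<\infty$. Then there are a $1$-Lipschitz map $g\colon\mathcal B_{R/2}[o]\to\mathbb R^m$ and a continuous map $S\colon\mathcal M\times\mathbb R^m\to\mathcal M$ such that:*

1. *the curve $t\mapsto S(p,tv)$ starts at $p$ and has speed at most $2\kappa\|v\|$;*
2. *$g(S(p,v))=g(p)+v$ whenever $d(o,p)+2\kappa\|v\|\le R/2$.*

*Proof.* Rescale $f$ so that $\sup\|\mathcal Df\|=3/4$. Approximation in $C^1$ gives a smooth $g$ with $\|\mathcal Dg\|\le1$ and $\operatorname{sur}\mathcal Dg\ge1/(2\kappa)$ on $\mathcal B_{3R/4}(o)$. Take a smooth $\chi\colon\mathcal M\to[0,1]$ that has compact support in this ball and equals $1$ on $\mathcal B_{R/2}[o]$. Let $S(\cdot,v)$ be the time-one flow of the vector field

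$$\chi\,\mathcal Dg^*(\mathcal Dg\,\mathcal Dg^*)^{-1}v.$$

This field is linear in $v$ and has norm at most $2\kappa\|v\|$. On $\mathcal B_{R/2}[o]$, it is mapped to $v$ by $\mathcal Dg$. Both assertions follow. ∎

Our first theorem bounds the size of a ball on which more than $r$ equations can be well conditioned.

**Theorem 1.** *Let $\mathcal M$ be a symmetric Hadamard manifold of rank $r$. There is a constant $C$, depending only on $\mathcal M$, such that every $C^1$ map $f\colon\mathcal B_R(o)\to\mathbb R^m$ with $m>r$ satisfies*

$$\ln R\le C\,\operatorname{cond}(f;\mathcal B_R(o))^{2r+3}.$$

*Proof.* We may assume that $m=r+1$ and that the condition number $\kappa$ is finite. Take $g$ and $S$ from Lemma 2. Lemma 3 in the Appendix provides a constant $c_0>0$ and a function $\theta\colon\mathcal M\times\mathcal M\to\mathbb R$ that satisfies $|\theta|\le d$ and the triangle inequality. Moreover, any two points $p,q$ lie in a maximal flat $\mathcal F$ such that

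$$d(z,\mathcal F)\le1+c_0\big(\theta(p,z)+\theta(z,q)-\theta(p,q)\big)\qquad\text{for all }z\in\mathcal M. \tag{5}$$

Put $\Lambda=4\kappa\sqrt m$. Let $j$ be the least positive integer for which

$$2^j>4(5\Lambda Q)^r,\qquad\text{where }J=mj\ \text{ and }\ Q=2NJ+1. \tag{6}$$

Set

$$\eta=2^{-j},\qquad H=\big\lceil(48c_0\Lambda Q/\eta)^2\big\rceil,\qquad \ell_k=4Q^{H-k}/\eta\quad(0\le k\le H). \tag{7}$$

With implied constants depending only on $\mathcal M$, both $j$ and $Q$ are $O(\ln2\kappa)$. Minimality of $j$ gives $2^j\le8(5\Lambda Q)^r$. Hence $H=O((\kappa\ln2\kappa)^{2r+2})$ and $\ln(2\Lambda H\ell_0)=O(\kappa^{2r+3})$. It therefore suffices to derive a contradiction from

$$R\ge2\Lambda H\ell_0. \tag{8}$$

*Step 1: a branching family of Euclidean paths.* A *block* is a string of $J$ signs followed by one index from $\{1,\dots,Q\}$. A *word* is an initial segment, possibly empty, of a string of $H$ blocks. Let $W_k$ be the set of words consisting of exactly $k$ blocks. Thus the elements of $W_{k+1}$ are the words $wsi$ with $w\in W_k$, $s\in\{+,-\}^J$ and $1\le i\le Q$.

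A *fork* is a word whose next letter is a sign. Let $n_0$ be the number of forks. A *configuration* $a$ assigns to each fork $w$ two points

$$a(w+)=-a(w-)\in\mathbb S^N.$$

The configurations form a manifold $X\cong(\mathbb S^N)^{n_0}$.

By Lemma 4, there are continuous odd functions $\phi_1,\dots,\phi_{Q-1}\colon\mathbb S^N\to[-1,1]$ such that, at every point, all but at most $N$ of them equal $\pm1$. Put $\phi_0=\phi_Q=0$.

Let $u_1,\dots,u_J$ enumerate the vectors $2^{-b}e_\alpha\in\mathbb R^m$ with $1\le b\le j$ and $1\le\alpha\le m$, where $e_1,\dots,e_m$ is the standard basis. Sums $\sum_l\pm u_l$ with different choices of signs are at distance at least $2\eta$. For a configuration $a$ and a word $w\in W_k$ with $k<H$, define

$$h(w,s,i)=\sum_{l=1}^J\phi_i\big(a(ws_1\cdots s_l)\big)\,u_l\in[-1,1]^m,\qquad 0\le i\le Q.$$

Define velocities recursively by

$$v_\emptyset=0,\qquad v_{wsi}=v_w+h(w,s,i)-h(w,s,i-1). \tag{9}$$

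Geometrically, a segment with velocity $v_w$ and duration $\ell_k$ is replaced by $2^J$ polygonal paths. Each has $Q$ pieces and the same endpoints as the segment.

The increments in (9) have norm at most $2\sqrt m$, and their sum over $i$ is zero. Consequently $Q^{-1}\sum_i\|v_{wsi}\|^2\le\|v_w\|^2+4m$. Writing $\operatorname{avg}$ for the uniform average, we obtain

$$\max_{w\in W_H}2\kappa\|v_w\|\le\Lambda H,\qquad \operatorname*{avg}_{w\in W_H}\,(2\kappa\|v_w\|)^2\le\Lambda^2H. \tag{10}$$

*Step 2: a configuration whose lifts close up.* For each configuration, define maps $T_w\colon\mathcal M\to\mathcal M$, starting with the longest words:

- if $w\in W_H$, put $T_w(p)=S(p,\ell_Hv_w)$;
- if the next letter after $w$ is an index, put $T_w=T_{wQ}\circ\dots\circ T_{w1}$;
- if $w$ is a fork, let $T_w(p)$ be the midpoint of $T_{w+}(p)$ and $T_{w-}(p)$.

Next define initial points, starting with $p_\emptyset=o$. At a fork put $p_{w\pm}=p_w$. Before an index put $p_{w1}=p_w$ and $p_{w(i+1)}=T_{wi}(p_{wi})$. Finally, put $q_w=T_w(p_w)$. All these points depend continuously on $a$.

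Let $V\cong\mathbb R^{Nn_0}$ be the space of assignments $y(w+)=-y(w-)\in\mathbb R^N$ at the forks. Identifying $\mathcal T_o\mathcal M$ with $\mathbb R^N$, define $\Psi\colon X\to V$ by

$$\Psi(a)(w\pm)=\exp_o^{-1}q_{w\pm}-\exp_o^{-1}q_{w\mp}.$$

Let $\Gamma$ be the group of automorphisms of the rooted tree of words that leave all index letters unchanged. An element is specified by deciding, at each fork, whether to exchange the two signs. Thus $|\Gamma|=2^{n_0}$. The group acts on $X$ and $V$ by composition. The action on $X$ is free: if $\pi\ne\mathrm{id}$, a shortest word moved by $\pi$ has the form $w\pm$ and is sent to $w\mp$, so $a\circ\pi\ne a$.

The velocity $v_w$ depends only on the indices in $w$ and the values of $a$ on initial segments of $w$. Hence $v_w(a\circ\pi)=v_{\pi(w)}(a)$. Since the midpoint is symmetric in its arguments, induction gives the same identity for $T_w$, and then for $p_w$ and $q_w$. Therefore $\Psi$ is equivariant.

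Deleting the last coordinate of each $a(w\pm)$ defines another equivariant map $X\to V$. It has exactly $2^{n_0}$ zeros, all nondegenerate, and they form one orbit. By Lemma 1, $\Psi$ has a zero. Fix such a configuration from now on.

At every fork we now have $q_{w+}=q_{w-}=q_w$. Thus, for $w\in W_k$ with $k<H$ and for every $s$,

$$p_{ws1}=p_w,\qquad q_{wsi}=p_{ws(i+1)}\quad(i<Q),\qquad q_{wsQ}=q_w. \tag{11}$$

By Lemma 2, (10) and (11), we have $d(p_w,q_w)\le\Lambda H\ell_k$ for all $w\in W_k$. Induction from the empty word, together with (8), then gives

$$d(o,p_w)+\Lambda H\ell_k\le\Lambda H\ell_0\le R/2.$$

The second part of Lemma 2 therefore applies to every word of $W_H$. Summing with (9) and (11), we get $g(q_w)-g(p_w)=\ell_kv_w$ for all $w\in W_k$. In particular,

$$g(q_{wsi})=g(p_w)+i\ell_{k+1}v_w+\ell_{k+1}h(w,s,i). \tag{12}$$

*Step 3: a scale at which the lifts are nearly straight.* For $w\in W_k$, put

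$$E(w)=d^2(p_w,q_w)/\ell_k^2,\qquad \Theta(w)=\theta(p_w,q_w)/\ell_k.$$

For $k<H$, define

$$\Delta_E(w,s)=\frac1Q\sum_{i=1}^QE(wsi)-E(w),\qquad \Delta_\Theta(w,s)=\frac1Q\sum_{i=1}^Q\Theta(wsi)-\Theta(w).$$

Both quantities are nonnegative, by (11), the triangle inequalities for $d$ and $\theta$, and the Cauchy–Schwarz inequality. Hence the average of $E$ over $W_k$ is nondecreasing in $k$, and by (10) it is at most $\Lambda^2H$. Since $|\Theta|\le\sqrt E$, the average of $\Theta$ over $W_k$ has absolute value at most $\Lambda\sqrt H$. Telescoping gives

$$\sum_{k=0}^{H-1}\ \operatorname*{avg}_{w\in W_k,\ s}\left(\frac{\Delta_E(w,s)}{\Lambda^2}+\frac{\sqrt H\,\Delta_\Theta(w,s)}{\Lambda}\right)\le3H.$$

Fix $k<H$ and $w\in W_k$ for which the average over $s$ of the expression in parentheses is at most $3$. By Markov's inequality, at least three quarters of the strings $s$ satisfy

$$\Delta_E(w,s)\le12\Lambda^2,\qquad \Delta_\Theta(w,s)\le12\Lambda/\sqrt H. \tag{13}$$

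Call $i\in\{1,\dots,Q-1\}$ *good for $s$* if all $J$ coefficients $\phi_i(a(ws_1\cdots s_l))$ equal $\pm1$. For each $s$, at most $NJ$ of the $2NJ$ indices fail to be good. Some index $i$ is therefore good for at least half of the strings. Fix it, and let $\Sigma$ be the set of strings for which $i$ is good and (13) holds. Then

$$|\Sigma|\ge2^J/4. \tag{14}$$

*Step 4: too many points near one flat.* Put $z_s=q_{wsi}$ for $s\in\Sigma$, and write $\ell=\ell_{k+1}$.

Suppose that $s,s'\in\Sigma$ first differ in position $l$. Since $\phi_i$ is odd, the coefficients of $u_l$ in $h(w,s,i)$ and $h(w,s',i)$ are opposite. These two vectors are thus sums $\sum\pm u_l$ with different choices of signs. By (12), and because $g$ is $1$-Lipschitz,

$$d(z_s,z_{s'})\ge2\eta\ell. \tag{15}$$

Let $\gamma$ be the geodesic from $p_w$ to $q_w$, and put $t=i/Q$. Applying Cauchy–Schwarz separately to the first $i$ and the last $Q-i$ links of the chain (11) gives

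$$\frac{d^2(p_w,z_s)}{t}+\frac{d^2(z_s,q_w)}{1-t}-d^2(p_w,q_w)\le\ell_k^2\,\Delta_E(w,s).$$

By (2) and (13),

$$d(z_s,\gamma(t))\le\sqrt3\,\Lambda\ell_k\le2\Lambda Q\ell. \tag{16}$$

Let $\mathcal F$ be the flat provided by (5) for the pair $p_w,q_w$. It contains $\gamma$ and does not depend on $s$. The triangle inequality for $\theta$, followed by (13) and (7), yields

$$d(z_s,\mathcal F)\le1+c_0\ell_k\Delta_\Theta(w,s)\le1+\eta\ell/4\le\eta\ell/2. \tag{17}$$

Project the points $z_s$ onto $\mathcal F\cong\mathbb R^r$. By (15) and (17), the projections are at mutual distance at least $\eta\ell$. By (16), they lie within $2\Lambda Q\ell$ of $\gamma(t)$. Comparing Euclidean volumes and using (14), we find

$$2^{(r+1)j}/4\le|\Sigma|\le(1+4\Lambda Q/\eta)^r\le(5\Lambda Q)^r\,2^{rj}.$$

This contradicts (6). ∎

When the curvature is bounded away from zero, a single pair of paths suffices. The resulting bound is stronger and needs no symmetry.

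**Theorem 2.** *Let $\mathcal M$ be an $N$-dimensional Hadamard manifold with sectional curvature at most $-1$. If $m\ge2$ and $R\ge2$, every $C^1$ map $f\colon\mathcal B_R(o)\to\mathbb R^m$ satisfies*

$$\operatorname{cond}(f;\mathcal B_R(o))\ge\frac{R}{36(N+2)\log_2R}.$$

*Proof.* We may assume that $m=2$ and that the condition number $\kappa$ is finite. Take $g$ and $S$ from Lemma 2, normalized by $g(o)=0$, and put $\ell=R/(12\kappa(N+2))$.

For $a$ in the boundary of $[-1,1]^{N+1}$, set $a_0=a_{N+2}=0$. Starting from $o$, follow successively the curves $t\mapsto S(\cdot,tv_i)$, $0\le t\le1$, where

$$v_i=\ell\,(1,a_i-a_{i-1}),\qquad i=1,\dots,N+2.$$

Since $\|v_i\|\le3\ell$, the resulting path $\gamma_a$ has length at most $R/2$. Its image under $g$ is the graph of a $2$-Lipschitz function whose value at $i\ell$ is $\ell a_i$. Its endpoint depends continuously on $a$ and lies in $\mathcal M\cong\mathbb R^N$. By the classical Borsuk–Ulam theorem, there is an $a$ for which $\gamma_a$ and $\gamma_{-a}$ end at the same point $q$.

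Geodesic triangles in $\mathcal M$ are $1$-slim. In such a space, a geodesic lies within distance $1+\log_2\lambda$ of any path that has the same endpoints and length at most $\lambda$, for $\lambda\ge1$ [2, Proposition III.H.1.6]. Hence each point of the geodesic from $o$ to $q$ is within $\log_2R$ of both $\gamma_a$ and $\gamma_{-a}$.

Choose $i$ with $|a_i|=1$. The geodesic lies in $\mathcal B_{R/2}[o]$, and by continuity it contains a point $z$ with $g_1(z)=i\ell$. Since $g(z)$ is within $\log_2R$ of both graphs,

$$|g_2(z)-\ell a_i|\le3\log_2R,\qquad |g_2(z)+\ell a_i|\le3\log_2R.$$

Therefore $\ell\le3\log_2R$, which is the stated inequality. ∎

We can now answer the question raised in the Introduction.

**Theorem 3.** *Let $\mathcal M$ be a symmetric Hadamard manifold of rank $r$, and let $K\subset\mathbb R^m$ be a closed convex cone. The following statements are equivalent:*

- *(i) $f-K$ is globally metrically regular for some Lipschitz $C^1$ map $f\colon\mathcal M\to\mathbb R^m$;*
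- *(ii) $f-K$ is globally metrically regular for some $C^1$ map $f\colon\mathcal M\to\mathbb R^m$ with Lipschitz differential;*
- *(iii) $\nu(K)\le r$.*

*Proof.* By Proposition 1, (iii) implies (i) and (ii). Suppose now that $\nu=\nu(K)>r$, that $f$ is $C^1$, and that $f-K$ is globally metrically regular with constant $\sigma$. Let $g=f_Y$ be the map from Proposition 1, so that $\operatorname{sur}\mathcal Dg\ge1/\sigma$. Letting $R\to\infty$ in Theorem 1 shows that $\mathcal Dg$ is unbounded. This excludes (i).

To exclude (ii), suppose that $\mathcal Dg$ is $L$-Lipschitz with $L>0$. Write $\mathcal M=\mathbb R^{r_0}\times\mathcal M'$. By Lemma 5, the restriction of $\mathcal Dg$ to $\mathcal T\mathcal M'$ has norm at most $c_1L$. If $r_0=0$, this is already a contradiction. Otherwise we remove the Euclidean directions in which $\mathcal Dg$ is large.

Let $A(q)$ be the restriction of $\mathcal Dg(q)$ to $\mathbb R^{r_0}$. Denote its singular values by $\alpha_1(q)\ge\dots\ge\alpha_{r_0}(q)$, and put $\alpha_{r_0+1}=0$. Let $j\ge1$ be the largest index for which $\alpha_j$ is unbounded, and set $B=\sup\alpha_{j+1}+c_1L$. Every $\mathcal Dg(q)$ is then within distance $B$ of a linear map of rank at most $j$.

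Choose points $p_l$ with $\alpha_j(p_l)\to\infty$. The singular value decomposition of $A(p_l)$ gives orthogonal splittings $\mathbb R^{r_0}=V_1\oplus V_2$ and $Y=Y_1\oplus Y_2$, depending on $l$, where $V_1$ and $Y_1$ correspond to the $j$ largest singular values. With respect to $V_1\oplus(V_2\oplus\mathcal T\mathcal M')$ and $Y_1\oplus Y_2$, write

$$\mathcal Dg(q)=\begin{pmatrix}D_{11}&D_{12}\\D_{21}&D_{22}\end{pmatrix}.$$

Fix $R$. On $\mathcal B_R(p_l)$, the blocks $D_{12}$, $D_{21}$ and $D_{22}$ have norm at most $B+LR$, while $\operatorname{sur}D_{11}\ge\alpha_j(p_l)-LR$. Below, $o(1)$ refers to $l\to\infty$ and is uniform in $q\in\mathcal B_R(p_l)$ and in unit vectors $y_2\in Y_2$.

First take $y_1=-(D_{11}^*)^{-1}D_{21}^*y_2=o(1)$. Then

$$1/\sigma\le\|\mathcal Dg(q)^*(y_1+y_2)\|=\|D_{12}^*y_1+D_{22}^*y_2\|,$$

so $\|D_{22}^*y_2\|\ge1/\sigma-o(1)$.

Next, the $(j+1)$-dimensional space $Y_1\oplus\mathbb Ry_2$ contains a unit vector $y_1'+ty_2$ with $\|\mathcal Dg(q)^*(y_1'+ty_2)\|\le B$. The $V_1$-component of this inequality forces $y_1'=o(1)$, and hence $|t|=1-o(1)$. The other component then gives $\|D_{22}^*y_2\|\le B+o(1)$.

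Restrict $g$ to the slice through $p_l$ parallel to $V_2\times\mathcal M'$, and project it onto $Y_2$. The differential of this map is $D_{22}$. For large $l$, its condition number on the ball of radius $R$ about $p_l$ is at most $2\sigma B$. The slice is isometric to the fixed manifold $\mathbb R^{r_0-j}\times\mathcal M'$, of rank $r-j$, and the target has dimension $\nu-j>r-j$. Since $R$ is arbitrary, this contradicts Theorem 1. ∎

We add three comments on the hypotheses. First, some Lipschitz assumption is necessary. Suppose the curvature is at least $-b^2$, and put $\varrho=d(o,p)$. By Rauch comparison, the diffeomorphism

$$p\mapsto\frac{\sinh b\varrho}{b\varrho}\exp_o^{-1}p$$

has a $1$-Lipschitz inverse. It is therefore globally metrically regular with $m=N$.

Second, uniformity in the right-hand side is necessary. The $1$-Lipschitz map $f=\exp_o^{-1}$ has $m=N$ and satisfies $d(p,f^{-1}(0))=\|f(p)\|$.

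Third, Example 2 shows that differentiability cannot be omitted from (i). The proof of Theorem 1 identifies what fails in that example, because it uses only a Lipschitz map and a continuous way of correcting its value. For a Lipschitz $f\colon\mathcal M\to\mathbb R^m$ with $m>r$, and for any $\sigma$, there is no continuous $S$ satisfying

$$f(S(p,v))=f(p)+v,\qquad d(p,S(p,v))\le\sigma\|v\|\qquad\text{for all }(p,v).$$

Solutions obeying the error bound may exist, but they cannot be selected continuously.

## 5 Application

We first specialize Theorem 3 to two common constraint systems.

**Example 3 (Equalities and inequalities).** A system of $m_1$ inequalities and $m_2$ equalities corresponds to $K=\mathbb R_-^{m_1}\times\{0\}^{m_2}$. On $\mathcal P_+(n)$, a globally metrically regular system of this shape with Lipschitz differential exists exactly when

$$m_2\le n\quad\text{if }m_1=0,\qquad\qquad m_2\le n-1\quad\text{if }m_1\ge1.$$

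In particular, Example 1 has the largest possible number of equations. On a hyperbolic space, such a system consists either of a single equality or of inequalities only.

**Example 4 (Semidefinite constraints).** Let $K=K_0\times\{0\}^{m_2}$, where $K_0$ is a nonempty product of orthants, second-order cones and positive semidefinite cones. Then $\nu(K)=m_2+1$. Any number of these conic inequalities therefore counts as one equation.

The obstruction also applies to compact quotients.

**Corollary 1.** *Let $\mathcal N$ be a closed connected Riemannian manifold. Suppose that its universal cover is a symmetric Hadamard manifold of rank $r$, or that $\mathcal N$ has negative curvature, in which case put $r=1$. Then any $r+1$ smooth closed one-forms on $\mathcal N$ are linearly dependent at some point. In particular, $\mathcal N$ admits no submersion onto the torus $\mathbb T^{r+1}$.*

*Proof.* On the universal cover the forms have primitives, which define a map to $\mathbb R^{r+1}$. If the forms were everywhere independent, compactness of $\mathcal N$ would make the condition number of this map finite. This contradicts Theorem 1, or Theorem 2 after rescaling the metric. For the last assertion, pull back the coordinate forms of the torus. ∎

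## 6 Conclusion

On a symmetric Hadamard manifold, the rank determines which cone inclusions can satisfy the hypotheses of Newton's method globally. For more than $n$ equations on $\mathcal P_+(n)$, no choice of $f$ admits both a global regularity constant and a global Lipschitz constant for $\mathcal Df$. A convergence analysis for such systems must let at least one of these constants depend on the region considered, or use other hypotheses.

The threshold in Theorem 3 is exact, but we do not claim that the growth rates in Theorems 1 and 2 are optimal. In particular, we do not know whether the condition number must grow like a power of $R$ in higher rank.

## A Appendix

The function $\theta$ in the first lemma is a polyhedral Finsler distance of the kind studied by Kapovich and Leeb [12]. We prove the estimate we need directly.

**Lemma 3.** *Let $\mathcal M$ be a symmetric Hadamard manifold. There are $c_0>0$ and $\theta\colon\mathcal M\times\mathcal M\to\mathbb R$ such that $|\theta|\le d$, the inequality $\theta(p,q)\le\theta(p,z)+\theta(z,q)$ holds for all $p,q,z$, and any two points $p,q$ lie in a maximal flat $\mathcal F$ satisfying (5).*

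*Proof.* A Euclidean factor is handled by pulling back $\theta$ from $\mathcal M'$ and multiplying the flat by $\mathbb R^{r_0}$. We may thus assume that $\mathcal M$ is of noncompact type. Let $G$ be the identity component of its isometry group.

Fix a regular unit vector, that is, one tangent to exactly one maximal flat. Let $\mathcal O\subset\mathcal T\mathcal M$ be its $G$-orbit. Each $\mathcal O_p=\mathcal O\cap\mathcal T_p\mathcal M$ is a compact orbit of the isotropy group at $p$. Parallel transport along geodesics is induced by transvections in $G$, so it preserves $\mathcal O$. Define

$$\theta(p,q)=\max_{\xi\in\mathcal O_p}\langle\xi,\exp_p^{-1}q\rangle.$$

Clearly $|\theta|\le d$.

For a unit vector $\xi$, let $b_\xi(z)=\lim_{t\to\infty}\big(d(z,\exp t\xi)-t\big)$ be its Busemann function. It is convex and $C^1$, and $-\operatorname{grad}b_\xi(z)$ is the unit vector at $z$ asymptotic to $\xi$. The stabilizer in $G$ of a point at infinity is transitive on $\mathcal M$, so this vector lies in the $G$-orbit of $\xi$. For $\xi\in\mathcal O$ and any points $z,z'$, convexity therefore gives

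$$\begin{aligned}b_\xi(z)-b_\xi(z')&\le\langle-\operatorname{grad}b_\xi(z),\exp_z^{-1}z'\rangle\le\theta(z,z'),\\ b_{-\xi}(z')-b_{-\xi}(z)&\le\langle P_{z'z}\operatorname{grad}b_{-\xi}(z'),\exp_z^{-1}z'\rangle\le\theta(z,z').\end{aligned} \tag{18}$$

Fix $p,q$, put $v=\exp_p^{-1}q$, and let $\xi\in\mathcal O_p$ attain the maximum defining $\theta(p,q)$. Consider the Cartan decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak p$ at $p$. The metric on $\mathfrak p=\mathcal T_p\mathcal M$ extends to an invariant bilinear form that is negative definite on $\mathfrak k$. Maximality gives

$$0=\langle[Z,\xi],v\rangle=\langle Z,[\xi,v]\rangle\qquad\text{for all }Z\in\mathfrak k.$$

Since $[\xi,v]\in\mathfrak k$, we get $[\xi,v]=0$. Hence $q$ lies in the unique maximal flat $\mathcal F$ tangent to $\xi$.

On $\mathcal F$ we have $b_{\pm\xi}=\mp\langle\xi,\exp_p^{-1}(\cdot)\rangle$. In particular, $\theta(p,q)=-b_\xi(q)$ and $b_{-\xi}(p)=0$. By (18),

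$$\theta(p,z)+\theta(z,q)-\theta(p,q)\ge b_{-\xi}(z)+b_\xi(z)=:\psi(z). \tag{19}$$

The triangle inequality for $d$ gives $\psi\ge0$. Thus (19) proves the triangle inequality for $\theta$.

The convex function $\psi$ vanishes on $\mathcal F$. Conversely, at a zero of $\psi$ the two Busemann gradients are opposite. Such a point lies on a geodesic asymptotic in both directions to $t\mapsto\exp_pt\xi$. By the flat strip theorem and the regularity of $\xi$, it belongs to $\mathcal F$.

Transvections along $\mathcal F$ change $b_\xi$ and $b_{-\xi}$ by opposite constants, so they preserve $\psi$. They act cocompactly on $\{z:d(z,\mathcal F)=1\}$. Hence $\psi\ge1/c_0$ on this set for some $c_0>0$. The constant is independent of $\xi$, because $\mathcal O$ is a single orbit. Convexity along the perpendicular from $\mathcal F$ to $z$ gives $\psi(z)\ge d(z,\mathcal F)/c_0$ whenever $d(z,\mathcal F)\ge1$. Together with (19), this proves (5). ∎

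The next lemma supplies the odd functions used in Theorem 1.

**Lemma 4.** *For $Q\ge N+2$, there are continuous odd functions $\phi_1,\dots,\phi_{Q-1}\colon\mathbb S^N\to[-1,1]$ such that, for each $a\in\mathbb S^N$, at most $N$ indices satisfy $|\phi_i(a)|<1$.*

*Proof.* Put $\rho_a(t)=a_0+a_1t+\dots+a_Nt^N$. For each set $I\subset\{1,\dots,Q-1\}$ of size $N+1$, the continuous function $a\mapsto\max_{i\in I}|\rho_a(i)|$ is positive on $\mathbb S^N$. These finitely many functions have a common lower bound $\epsilon>0$. Take $\phi_i(a)=\max\{-1,\min\{1,\rho_a(i)/\epsilon\}\}$. ∎

Finally, curvature turns a Lipschitz bound on the differential into a bound on its size. A related estimate for convex functions on hyperbolic space appears in [4].

**Lemma 5.** *Let $\mathcal M=\mathbb R^{r_0}\times\mathcal M'$ be as in Section 2. There is a constant $c_1>0$ such that, whenever $g\colon\mathcal M\to\mathbb R^m$ has $L$-Lipschitz differential, the restriction of $\mathcal Dg$ to $\mathcal T\mathcal M'$ has norm at most $c_1L$ everywhere.*

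*Proof.* Fix $p\in\mathcal M'$. A tangent vector fixed by parallel transport around every geodesic triangle based at $p$ is annihilated by the curvature tensor. Since the Ricci curvature is negative, this vector is zero.

The tangent space is finite-dimensional, so finitely many triangles already have transports $P_1,\dots,P_l$ with no common nonzero fixed vector. Hence there is a constant $c$ with

$$\|\zeta\|\le c\max_i\|P_i\zeta-\zeta\|\qquad\text{for all }\zeta\in\mathcal T_p\mathcal M'.$$

By homogeneity, congruent triangles and the same constant serve at every point of every slice $\{x\}\times\mathcal M'$.

For a unit vector $y\in\mathbb R^m$, let $\zeta$ be the $\mathcal M'$-component of $\mathcal Dg^*y$ at such a point. Applying the Lipschitz condition along the three sides bounds $\|P_i\zeta-\zeta\|$ by $L$ times the perimeter of the $i$-th triangle. The assertion follows. ∎
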